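# The exact rate of tree-based boosting with random functional indices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting with Type B functional multi-index trees, which split on projections of a curve onto random directions that are redrawn at every iteration. We ask what is lost by discarding the old directions. For a Gaussian predictor with eigenvalues of order $j^{-a}$ and a sufficiently rich basis, we prove that the excess prediction error is at least of order $(\log n)^{-a/2}$. This holds for every non-constant regression function, including linear ones, and for every stopping rule. We prove a matching upper bound for all smooth regression functions, when the trees are nearly optimal on their pool and each leaf holds a fixed fraction of the sample. The rate therefore depends only on the spectrum of the predictor, and equals $1/\log n$ for Brownian motion. If the same directions are retained, infinitely smooth functions can be estimated faster than any power of $1/\log n$.

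## 1 Introduction

In scalar-on-function regression one observes independent copies of a curve $X$ and a response $Y$, and estimates $F(X)=E(Y\mid X)$. When $F$ is linear, prediction errors that decrease polynomially in the sample size $n$ are attainable (Crambes et al., 2009). Over nonparametric classes the rates are typically logarithmic (Mas, 2012). These are worst-case rates, and one may hope that a flexible method does better when $F$ happens to be simple.

Ju and Salibián-Barrera (2024) proposed such a method, which applies gradient boosting (Friedman, 2001) to trees that split on indices $\langle X,\beta\rangle$. Their Type A trees optimize the directions $\beta$. Their much cheaper Type B trees select them from a random pool, which is replaced at each iteration. Type B trees are also the base learners of the robust method of Ju and Salibián-Barrera (2026). The available theory, adapted from Zhang and Yu (2005), concerns convergence of the loss to its infimum and gives no rate for random pools.

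Rates for oblique trees and their ensembles with finite-dimensional predictors were obtained by Cattaneo et al. (2024) and Zhan et al. (2022). Randomly restricted searches were analyzed as optimization methods by Locatello et al. (2018) and Lu and Mazumder (2020). For randomized linear learners, Tiomoko (2026) showed that randomization adds a variance proportional to the learning rate. The closest phenomenon to ours was found by Berthier et al. (2020): the speed of constant-step stochastic gradient descent is limited by the regularity of its random features, as well as by that of the target. Their recursion is linear and their bounds identify a polynomial exponent. They do not cover splits selected from the residuals, nor do they distinguish between logarithmic rates.

In this article we ask whether boosting with Type B trees can correct its own early splits, given that their directions never return. We show that it can, but so slowly that this correction determines the rate of the estimator. To our knowledge this is the first rate of convergence for the method. The lower bound holds for each individual regression function, so it is not a consequence of minimax theory.

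Section 2 describes the estimator and our conditions, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2 Methodology

Let $X$ take values in a separable Hilbert space $\mathcal L$ with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The training set $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ consists of i.i.d. copies of $(X,Y)$. We write $\|f\|^2=Ef(X)^2$ for a new curve $X$, so that $\|\hat F-F\|^2$ is the excess prediction error. The empirical version of this norm is $\|\cdot\|_n$.

### 2.1 Type B trees

Fix a pool size $P\ge1$, a depth $d\ge1$, a shrinkage parameter $\gamma\in(0,1]$ and a minimum leaf fraction $\alpha\in[0,1/4]$. Let $\psi_1,\dots,\psi_s$ be an orthonormal set, which may depend on $n$, and let $\Pi$ be the projection onto its span. The pools $\omega_1,\omega_2,\dots$ are independent of each other and of the data. Each consists of $P$ independent directions, uniform on the unit sphere of that span, as in Ju and Salibián-Barrera (2026).

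A partition is *admissible* for a pool if it comes from a tree of depth at most $d$ that splits on indices from the pool, and each leaf contains at least $\max(1,\alpha n)$ training points. The trivial partition is allowed. The fit $h$ associated with a partition equals the mean residual on each leaf, and its *gain* is $\|h\|_n^2$.

We use the squared loss and start from $\hat F_0=\bar y$. At iteration $t$, a measurable rule selects an admissible partition for $\omega_t$, and $h_t$ is its fit to the residuals $r_{t-1}=y-\hat F_{t-1}$. The line search returns a unit step, so
$$\hat F_t=\hat F_{t-1}+\gamma h_t .$$
The early stopping time $T_{\rm stop}$ minimizes the loss on an independent validation set, of size proportional to $n$, over $t\le T_{\max}=\lfloor n^{1/4}\rfloor$.

### 2.2 Conditions

**Condition 1.** $EY^2<\infty$, and $X$ is Gaussian with mean $\mu$ and covariance operator $\Gamma$, whose eigenvalues satisfy $\lambda_j\asymp j^{-a}$ for some $a>1$.

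**Condition 2.** $\kappa_n:=\|(I-\Pi)\Gamma(I-\Pi)\|_{\rm op}=o((\log n)^{-a})$.

For the principal component basis, Condition 2 says that $s/\log n\to\infty$. There is no upper limit on $s$.

**Condition 3.** For a fixed $\theta\in(0,1]$, the gain of $h_t$ is at least $\theta$ times that of every admissible partition with two leaves.

**Condition 4.** $\alpha>0$ and, for a fixed $\theta\in(0,1]$, the gain of $h_t$ is at least $\theta$ times that of every admissible partition.

Unpruned CART satisfies Condition 3 at every depth. When $\alpha>0$, the stronger Condition 4 holds for CART stumps and for least squares trees of any depth.

We call $F$ *$q$-smooth* if it is $q$ times continuously Fréchet differentiable, and $F$ and these derivatives grow at most polynomially. The linear target and the logistic target $r_3$ of Ju and Salibián-Barrera (2024) are $q$-smooth for every $q$.

## 3 Rates of convergence

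### 3.1 Fresh pools

The first result requires no smoothness and applies to all iterations simultaneously.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that $\operatorname{Var}F(X)>0$. For every $\eta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \Pr\Big(\inf_{t\ge0}\|\hat F_t-F\|^2\ge c(\log n)^{-a/2}\Big)\ge1-\eta .$$
*If $\alpha>0$ and $T=T(n)\to\infty$ with $T\le n$, the same holds for the event $\min_{t\le T}\|\hat F_t-F\|^2\ge c(\log T)^{-a/2}$.*

An early tree has jumps, and so carries energy of order $k^{-1/2}$ in Hermite degrees above $k$. When $k$ is a large multiple of $(\log T)^a$, this component is almost orthogonal to $F$ and to every tree on the other $T-1$ pools. It therefore remains in the error. The next result shows that nothing larger remains.

**Theorem 2.** *Suppose that Conditions 1, 2 and 4 hold and that $F$ is $q$-smooth for an integer $q>a/2$. There is a constant $C$ such that, with probability tending to one,*
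$$E\big(\|\hat F_t-F\|^2\mid\mathcal D\big)\le C\{\log(t+2)\}^{-a/2}\qquad\text{for all }t\le T_{\max}.$$
*Moreover, $\|\hat F_{T_{\rm stop}}-F\|^2=O_P((\log n)^{-a/2})$.*

Under these conditions, the early-stopped estimator has error of exact order $(\log n)^{-a/2}$ in probability for every non-constant smooth $F$. The exponent does not depend on $F$, the noise level, $P$, $d$ or $\gamma$.

### 3.2 Comparison of fresh and retained pools

The slow rate is not caused by a shortage of data or of directions. Say that the pools are *retained* if admissible partitions at iteration $t$ may use any direction in $\omega_1\cup\dots\cup\omega_t$.

**Theorem 3.** *Suppose that Conditions 1, 2 and 4 hold, that $F$ is $q$-smooth, and that $\kappa_n=O((\log n)^{-p})$ for some $0<p<q$. Then $\|\hat F_{T_{\rm stop}}-F\|^2=O_P((\log n)^{-p})$ in each of the following cases:*

*(i) the pools are retained and $\gamma$ is fixed;*

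*(ii) the pools are fresh and $\gamma=(\log n)^{-p}$.*

Take a linear $F$ and a basis with $\kappa_n=O(n^{-c})$. With the same data, directions and tuning parameters, retaining the pools gives every logarithmic rate, whereas discarding them gives exactly $(\log n)^{-a/2}$.

## 4 Conclusion and future work

With fresh pools and fixed shrinkage, the error of Type B boosting has the order of the uncorrected part of its first few trees. Retaining old directions removes this obstruction, as does letting $\gamma$ tend to zero.

The results are asymptotic and do not contradict the good performance reported with seven basis functions. Three cases are left open. The first two are upper bounds for greedy CART of depth above one and for arbitrarily small leaves; Theorem 1 applies to both. The third is the regime $s=O(\log n)$, where a small basis may itself make the early splits easier to correct.

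# APPENDICES

## Appendix A. Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that depend on neither $n$ nor the iteration. Empirical and population means are written $\mathbb P_n$ and $\mathbb P$.

**Gaussian coordinates.** Let $\mathcal L_0$ be the closure of the range of $\Gamma$. Let $\xi$ be the isonormal process on $\mathcal L_0$ defined by $\xi(\Gamma^{1/2}\beta)=\langle X-\mu,\beta\rangle$. The square-integrable functions of $X$, equivalently of $\xi$, form a Hilbert space $\mathcal H$ with inner product $(\cdot,\cdot)$.

A random direction is $G/|G|$, with $G$ standard Gaussian on the range of $\Pi$. Its splits are the half-spaces $\{\xi(u)\le b\}$, where
$$u=Z/|Z|,\qquad Z=\Gamma^{1/2}G=\sum_j\sqrt{\sigma_j}\,g_jv_j .$$
Here the $g_j$ are i.i.d. $N(0,1)$, and $(\sigma_j,v_j)$ is a complete eigensystem of $\Sigma=\Gamma^{1/2}\Pi\Gamma^{1/2}$ on $\mathcal L_0$, in decreasing order. Since $0\preceq\Gamma-\Sigma\preceq\kappa_nI$, we have $\lambda_j-\kappa_n\le\sigma_j\le\lambda_j$. Hence
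$$\sigma_j\le Cj^{-a}\ \text{ for all }j,\qquad \sigma_j\ge cj^{-a}\ \text{ for }j\le300\log n. \tag{1}$$
Put $\xi_j=\xi(v_j)$. The normalized Hermite products $H_\nu$ in these coordinates form an orthonormal basis of $\mathcal H$. Let $Q_k$ be the projection onto degrees $|\nu|>k$.

**Good training sets.** Let $\delta$ be the supremum of $|(\mathbb P_n-\mathbb P)1_A|+|(\mathbb P_n-\mathbb P)Y1_A|$ over intersections $A$ of at most $2d$ half-spaces with directions in the first $n$ pools. Given the pools, this class cuts at most $\{2nP(m+1)\}^{2d}$ subsets from $m$ points, so its VC dimension is $O(\log n)$. For a class of VC dimension $v$,
$$E\sup_A|(\mathbb P_n-\mathbb P)Y1_A|^2\le Cv\,EY^2/n$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $E\delta^2\le C\log n/n$.

Call $u$ *balanced* if both $\{\xi(u)\le-1/2\}$ and $\{\xi(u)>1/2\}$ contain at least $n/4$ training points. All its stumps with $|b|\le1/2$ are then admissible. As $\Phi(-1/2)>1/4$, Hoeffding's inequality shows that a given $u$ is unbalanced with exponentially small probability. By Markov's inequality and the law of large numbers, the following hold with probability tending to one:
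$$\mathbb P_nY^2\le C,\quad \max_i|x_i-\mu|\le n,\quad E(\delta^2\mid\mathcal D)\le n^{-3/4},\quad \Pr(u\text{ unbalanced}\mid\mathcal D)\le e^{-cn}.$$
We call such a training set *good*.

**Least squares fits.** A partition with a leaf $A$ has gain at least $(\mathbb P_nr_{t-1}1_A)^2$. Writing $c_t=\|h_t\|_n$, we also have
$$\|r_t\|_n^2=\|r_{t-1}\|_n^2-\gamma(2-\gamma)c_t^2,\qquad \|h_t\|_\infty\le\min(n,1/\alpha)^{1/2}c_t . \tag{2}$$
On a good training set, $c_t\le\|r_0\|_n\le C$ and $\gamma\sum_tc_t^2\le C$.

## Appendix B. Proof of Theorem 1

The first lemma extends the rotation argument of Kindler et al. (2018) from two values to $m$ values.

**Lemma 1.** *If $h\in\mathcal H$ takes at most $m$ values, then $\|Q_kh\|^2\ge\operatorname{Var}(h)/(24m^3\sqrt k)$ for all $k\ge1$.*

*Proof.* Let $\xi^\varphi=\xi\cos\varphi+\xi'\sin\varphi$, with $\xi'$ an independent copy of $\xi$. If $w_l$ is the squared norm of the degree-$l$ part of $h$, then
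$$D(\varphi):=\tfrac12E\{h(\xi)-h(\xi^\varphi)\}^2=\sum_lw_l(1-\cos^l\varphi).$$
Erase the loops of the sequence $h(\xi^0),h(\xi^\varphi),\dots,h(\xi^{N\varphi})$. This writes its total increment as a sum of fewer than $m$ of its steps, so $D(N\varphi)\le mND(\varphi)$.

Take $N=\lceil2\sqrt k\rceil$ and $\varphi=\pi/(2N)$. Then $k\varphi^2\le1$ and $D(\varphi)\ge\operatorname{Var}(h)/(mN)$. For $l\le k$,
$$1-\cos^l\varphi\ge1-e^{-l\varphi^2/2}\ge\frac{l\varphi^2}4,\qquad 1-\cos^l\frac{\varphi}{4m}\le\frac{l\varphi^2}{32m^2}.$$
Therefore
$$\frac{D(\varphi)}{4m^2}\le D\Big(\frac\varphi{4m}\Big)\le\frac{D(\varphi)}{8m^2}+\|Q_kh\|^2 ,$$
and $N\le3\sqrt k$ gives the claim. ∎

**Lemma 2.** *For every $\eta>0$ there are $t_0$ and $c>0$ with $\liminf_n\Pr(\max_{t\le t_0}\operatorname{Var}(h_t)\ge c)\ge1-\eta$.*

*Proof.* Suppose first that $\operatorname{Cov}(F,1\{\xi(u)\le b\})=0$ for all unit $u\in\mathcal L_0$ and all $|b|\le1/2$. Take orthonormal $v,w_1,w_2,\dots$ and average the indicators of $\{\xi(w_i)\le b+y\xi(v)\}$ over $i$. This gives $\operatorname{Cov}(F,\Phi(b+y\xi(v)))=0$ for all $y$ and $|b|\le1/2$. Differentiating at $y=0$ shows that $F$ is uncorrelated with every power $\xi(v)^m$. These powers span a dense subspace of $\mathcal H$, which contradicts $\operatorname{Var}F>0$.

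So the covariance exceeds some $2c_0>0$ in absolute value for one such $b$ and a nonempty open set of $u$. Since $\operatorname{tr}(\Gamma-\Sigma)\le\sum_j\min(\lambda_j,\kappa_n)\to0$, the law of $Z$ tends to $N(0,\Gamma)$, which has full support in $\mathcal L_0$. The open set is thus hit with probability bounded away from zero.

For $t_0$ large, with probability at least $1-\eta-o(1)$, some pool $\omega_t$ with $t\le t_0$ therefore has an admissible stump with a leaf $A$ such that $|\mathbb P_nr_01_A|\ge c_0$. By Condition 3,
$$c_0\le|\mathbb P_nr_{t-1}1_A|+\sum_{j<t}c_j\le\theta^{-1/2}\sum_{j\le t_0}c_j .$$

It remains to show that $c_t\le\operatorname{Var}(h_t)^{1/2}+o_P(1)$ for $t\le t_0$. Given $\epsilon>0$, there is $B$ such that, with probability tending to one, $r_0$ is within $\epsilon$ in $\|\cdot\|_n$ of a vector bounded by $B$. Leaf averaging and the residual update are linear contractions for $\|\cdot\|_n$, and at most double the supremum norm. Hence $h_t$ is within $\epsilon$ of its truncation at $\pm2^{t_0}B$. The empirical and population variances of this truncation differ by $O(\delta)$, and the latter is at most $\operatorname{Var}(h_t)$. Since $\mathbb P_nh_t=0$, the claim follows. ∎

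**Proof of Theorem 1.** Take $T=n^4$ for the first statement and the given $T$ for the second, and put $L=\log T$. In both cases $\|h_t\|\le CT$ on good training sets, by (2).

*Angles between pools.* Let $E_t$ be the span of the vectors $Z_{t,1},\dots,Z_{t,P}$ of $\omega_t$. Put $S_t^2=\sum_i|Z_{t,i}|^2$, and let $\rho_{tt'}$ be the cosine of the smallest angle between $E_t$ and $E_{t'}$.

A $J\times2P$ standard Gaussian matrix has least singular value below $\sqrt J-\sqrt{2P}-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the first $J=\lceil64L\rceil$ coordinates $g_j$ of two distinct pools, with $x=\sqrt J/4$. Except with probability $T^{-2}$,
$$\Big|\sum_ia_iZ_{t,i}-\sum_ia_i'Z_{t',i}\Big|^2\ge\frac{J\sigma_J}4\sum_ia_i^2\qquad\text{for all real }a_i,a_i' .$$
If the first sum is a unit vector, then $\sum_i a_i^2\ge S_t^{-2}$. By (1), it follows that $1-\rho_{tt'}^2\ge cL^{1-a}/S_t^2$.

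Let $t_0$ be as in Lemma 2, and choose a constant $S$ with $\Pr(\max_{t\le t_0}S_t>S)\le\eta$. For $k=\lceil CL^a\rceil$ with $C$ large enough,
$$\Pr(S_t\le S,\ \rho_{tt'}^k>T^{-3})\le T^{-2}\qquad(t\ne t'). \tag{3}$$

*The target is almost orthogonal to the high degrees of a pool.* Let $V_t$ be the orthogonal projection $Q_kE(\,\cdot\mid\xi(v),v\in E_t)$. On the $l$-th chaos, this conditional expectation acts as the $l$-th tensor power of the projection onto $E_t$ (Janson, 1997, Chapter 4). Hence $\|V_tV_{t'}\|_{\rm op}\le\rho_{tt'}^k$.

Put $\bar V=E(V_11\{S_1\le S\})$. By independence, $\bar V^2=E(V_1V_21\{S_1,S_2\le S\})$, so (3) gives $\|\bar V\|_{\rm op}^2\le2T^{-2}$. Consequently
$$E(\|V_tF\|^21\{S_t\le S\})=(F,\bar VF)\le C/T .$$

*Iterations up to $T$.* With probability at least $1-2\eta-o(1)$, the training set is good, the event of Lemma 2 holds, and
$$\|V_tF\|\le T^{-1/4},\qquad\rho_{tt'}^k\le T^{-3}\qquad(t\le t_0,\ t'\le T,\ t'\ne t).$$
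On this event let $\tau\le T$. We may assume that $\|\hat F_\tau-F\|^2\le\operatorname{Var}(F)/4$. Then some $t\le\min(\tau,t_0)$ has $\operatorname{Var}(h_t)\ge c$. For $\tau\ge t_0$ this is Lemma 2, and for $\tau<t_0$ it follows from $\operatorname{Var}(\hat F_\tau)\ge\operatorname{Var}(F)/4$.

We have $V_th_t=Q_kh_t$ and $V_th_{t'}=V_tV_{t'}h_{t'}$. Lemma 1 with $m=2^d$ therefore gives
$$\|\hat F_\tau-F\|\ge\|V_t(\hat F_\tau-F)\|\ge\gamma\|Q_kh_t\|-CT^{-1}-T^{-1/4}\ge cL^{-a/4}.$$

*Iterations after $n^4$.* Condition on a good training set and on the pools before $t$. Let $x_i$ have the largest absolute residual, and let $G,Z,u$ correspond to the first member of $\omega_t$. The variable $\langle x_i-\mu,G\rangle$ is centered normal with standard deviation at most $n$. It is independent of some unit linear combination $g'$ of $g_1,g_2$, and $|Z|\ge\sqrt{\sigma_2}|g'|$. So, with probability at least $c/n$, $u$ is balanced and $|\langle x_i-\mu,G\rangle|<|Z|/2$.

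The projected training points are almost surely distinct. On this event the splits just below and just above $x_i$ are admissible, and their left leaves differ only by $x_i$. One of these leaves has $|\mathbb P_nr_{t-1}1_A|\ge\|r_{t-1}\|_n/(2n)$. Condition 3 and (2) give $E(\|r_t\|_n^2\mid\mathcal D)\le C(1-cn^{-3})^t$. Since $\|h_t\|_\infty\le\sqrt n\|r_{t-1}\|_n$,
$$E\Big(\sum_{t>n^4}\|h_t\|_\infty\ \Big|\ \mathcal D\Big)\le Cn^4e^{-cn}.$$
Later iterations thus change the estimator negligibly. As $\eta$ was arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

We fix a good training set and take expectations over the pools. The constants in (4)–(6) and Lemmas 3–6 do not depend on $\gamma$.

### C.1 A recursion for the error

Let $R_t=F-\hat F_t$. For $R\in\mathcal H$, let $N_\omega(R)$ be the supremum of $|(R,1_A)|$ over the leaves $A$ of partitions admissible for $\omega$. Define the seminorm $N$ by $N(R)^2=E_\omega N_\omega(R)^2$, where $\omega$ is an independent pool. By (2),
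$$|(R,h_t)|\le Cc_tN_{\omega_t}(R)\qquad\text{for all }R. \tag{4}$$

For $t\le T_{\max}$, $\hat F_t$ is a combination of leaf indicators whose absolute coefficients sum to at most $C+C\gamma\sum_{j\le t} c_j\le C\sqrt{T_{\max}}$. So every admissible leaf satisfies
$$|\mathbb P_nr_{t-1}1_A-(R_{t-1},1_A)|\le\zeta:=C\sqrt{T_{\max}}\,\delta,\qquad E\zeta^2\le CT_{\max}^{-2}.$$
Condition 4 gives $N_{\omega_t}(R_{t-1})\le\theta^{-1/2}c_t+\zeta$. Also $(R_{t-1},h_t)\ge c_t^2-Cc_t\zeta$ and $\|h_t\|^2\le c_t^2+Cc_t\zeta$, whence
$$\|R_{t-1}\|^2-\|R_t\|^2\ge\gamma(c_t^2/2-C\zeta^2).$$
Set $z_t^2=Ec_t^2+T_{\max}^{-2}$ and $e_t=E\|R_t\|^2+C_0(T_{\max}-t)T_{\max}^{-2}$, with $C_0$ large. Since $\omega_t$ is independent of $R_{t-1}$,
$$e_0\le C,\qquad e_{t-1}-e_t\ge\gamma z_t^2/2,\qquad EN(R_{t-1})^2\le Cz_t^2 . \tag{5}$$

Let $\bar h_t=E(h_t\mid\omega_1,\dots,\omega_{t-1})$, and define the martingale $W_t=\gamma\sum_{j\le t}(h_j-\bar h_j)$. Call a random element $W$ of $\mathcal H$ *$(M,\epsilon)$-visible* if
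$$|E(R,W)|\le M\{EN(R)^2\}^{1/2}+\epsilon\{E\|R\|^2\}^{1/2}$$
for every square-integrable random $R$, however it depends on $W$. Both parameters add under sums.

Integrating (4) over $\omega_j$ gives $|(R,\bar h_j)|\le C\,E(c_j^2\mid\omega_1,\dots,\omega_{j-1})^{1/2}N(R)$, simultaneously for all $R$. Hence $\bar h_j$ is $(Cz_j,0)$-visible. Now $R_t=R_0-W_t-\gamma\sum_{j\le t}\bar h_j$. So if $R_0-W_t$ is $(M,\epsilon)$-visible, then
$$E\|R_t\|^2\le\epsilon\{E\|R_t\|^2\}^{1/2}+Cm_tz_{t+1},\qquad m_t=M+\gamma\sum_{j\le t}z_j . \tag{6}$$
This inequality can be handled by the argument for greedy algorithms of DeVore and Temlyakov (1996) and Temlyakov (2000).

**Lemma 3.** *If $M\ge1$, $1\le T\le T_{\max}$ and (6) holds for all $t<T$, then*
$$e_T\le C\big\{\epsilon^2+T^{-1}+(M^2/(\gamma T))^c\big\}.$$

*Proof.* By (6), $e_t\le\epsilon^2+C_0/T+2Cm_tz_{t+1}$. We may assume that $e_T>2(\epsilon^2+C_0/T)$. As $e_t$ decreases, we get $e_t\le Km_tz_{t+1}$ for all $t<T$, with a constant $K\ge1$. Then (5) yields
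$$e_{t+1}\le e_t\Big(1-\frac{\gamma z_{t+1}}{2Km_t}\Big),\qquad e_{t+1}\le e_t\Big(1-\frac{\gamma e_t}{2K^2m_t^2}\Big).$$
Since $m_{t+1}=m_t(1+\gamma z_{t+1}/m_t)$, the first inequality shows that $e_tm_t^{1/(2K)}$ is nonincreasing. The second shows that $m_t^2/e_t$ grows by at least $\gamma/(2K^2)$ per step. Thus $e_Tm_T^{1/(2K)}\le CM^{1/(2K)}$ and $e_T/m_T^2\le2K^2/(\gamma T)$. Eliminating $m_T$ proves the claim, with $c=1/(4K+1)$. ∎

### C.2 Visibility of the target

**Lemma 4.** *Let $F$ be $q$-smooth, $0<p<q$ and $\kappa_n=O((\log n)^{-p})$. There is $T_*$, independent of $n$, such that $R_0$ is $(T^{1/4},C(\log T)^{-p/2})$-visible whenever $T_*\le T\le n$.*

*Proof.* Let $L=\log T$, and fix $\varepsilon>0$ with $(1-4\varepsilon)q\ge p$. Let $k$ be the least odd integer above $L^{1-4\varepsilon}$, and put $J=\lceil L^{1-\varepsilon}\rceil$ and $K=\lceil k\log L\rceil$. Note that $K\log L=o(JL^{-2\varepsilon})$.

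*Reduction to a polynomial.* Let $\mathcal I=\{j:\sigma_j\ge L^{-p}\}$, which has at most $L^C$ elements. Let $f$ be the projection of $F$ onto polynomials of degree at most $k$ in $(\xi_j)_{j\in\mathcal I}$.

Because $\operatorname{tr}\Gamma<\infty$, the derivatives of $F$ in $\xi$ up to order $q$ have square-integrable Hilbert–Schmidt norms. Hence $\|Q_kF\|^2\le Ck^{-q}$. The Hermite terms involving a coordinate outside $\mathcal I$ have total squared norm at most
$$\sum_{j\notin\mathcal I}E\langle\nabla F(X),\Gamma^{1/2}v_j\rangle^2\le(L^{-p}+\kappa_n)E|\nabla F(X)|^2 .$$
Thus $\|F-f\|^2\le CL^{-p}$. Expanding in monomials gives $f=\sum_\nu f_\nu\xi^\nu$ with $\sum_\nu|f_\nu|\le L^{Ck}$, and so $Ef^4\le L^{Ck}$.

*A family of central stumps.* Let $\tilde\sigma_j$ be proportional to $\min(\sigma_j,\sigma_J)$, with sum one, and put $\tilde Z=\sum_j\sqrt{\tilde\sigma_j}g_jv_j$. Then $\tilde\sigma_j\le1/J$ for all $j$, and $\tilde\sigma_j\ge L^{-C}$ on $\mathcal I$. Relative to the law of $u$, the law of $\tilde Z/|\tilde Z|$ has density at most $\prod_{j\le J}(\sigma_j/\sigma_J)^{1/2}=e^{o(L)}$. By Bernstein's inequality,
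$$\Pr\Big(\Big|\sum_j\tilde\sigma_jg_j^2-1\Big|>y\Big)\le2e^{-cJy^2},\qquad0<y\le1. \tag{7}$$

Let $g_0$ be a further standard normal variable, and put $\phi_g=1\{g_0J^{-1/2}+\xi(\tilde Z)\le0\}$. This is a leaf of an admissible stump unless $|\tilde Z|<1/2$, $|g_0|>\sqrt J/4$, or the direction is unbalanced. These events have probability at most $Ce^{-cJ}$. Hence, for all $R\in\mathcal H$,
$$\{E_g(R,\phi_g)^2\}^{1/2}\le\Delta:=e^{o(L)}N(R)+Ce^{-cJ}\|R\| .$$

*Extracting monomials.* Let $\rho^2=J^{-1}+\sum_j\tilde\sigma_j\xi_j^2$. For fixed $\xi$, the function $\phi_g$ is the indicator of a half-space in $g$, with unit normal $(J^{-1/2},(\sqrt{\tilde\sigma_j}\xi_j)_j)/\rho$. The Hermite coefficients $a_l$ of $1_{(-\infty,0]}$ satisfy $|a_l|\ge cl^{-3/4}$ for odd $l$. For $\nu'=(l-|\nu|,\nu)$, the addition formula for Hermite polynomials gives
$$E_g\{\phi_gH_{\nu'}(g)\}=a_l\,(l!/\nu'!)^{1/2}\,J^{-(l-|\nu|)/2}\,\tilde\sigma^{\nu/2}\,\xi^\nu\rho^{-l}.$$
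Apply the Cauchy–Schwarz inequality in $g$ and sum over the monomials of $f$. This yields
$$|(R,f\rho^{-l})|\le L^{Cl}\Delta\qquad\text{for odd }l\ge k .$$

*Removing the powers of $\rho$.* Put $w=1-\rho^{-2}$. Let $\pi(w)$ be the Taylor polynomial of degree $K$ of $(1-w)^{-k/2}=\rho^k$. The $i$-th coefficient of this series lies in $[0,2^{k/2+i}]$. So $\chi=\rho^{-k}\pi(w)$ is a combination of the $\rho^{-l}$ with odd $l\in[k,k+2K]$, whose absolute coefficients sum to at most $C^K$. Therefore
$$|(R,f\chi)|\le L^{CK}\Delta\le e^{o(L)}N(R)+L^{-p}\|R\| .$$

On $\{|w|\le L^{-\varepsilon}\}$ we have $|1-\chi|\le C^KL^{-\varepsilon K}$. By (7), applied to $\xi$, the complement has probability at most $2\exp(-cJL^{-2\varepsilon})$. Everywhere $|\chi|\le L^{CK}$, because $\rho^{-2}\le J$. Hölder's inequality gives $\|f(1-\chi)\|\le L^{Ck}L^{-\varepsilon K/2}\le L^{-p}$ for large $L$.

Finally, $|(R,\bar y)|\le CN(R)$, since the whole space is a leaf. Altogether $|(R,R_0)|\le e^{o(L)}N(R)+CL^{-p/2}\|R\|$ for all $R$. ∎

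### C.3 Visibility of the martingale

The next lemma converts approximation by any subspace of moderate dimension into visibility. It lets us avoid tracking which splits were selected.

**Lemma 5.** *If $\mathcal V\subset\mathcal H$ is a fixed subspace of dimension $D$, then $W_t$ is $(C\sqrt{tD},\epsilon)$-visible with $\epsilon^2=\gamma^2\sum_{j\le t}E\operatorname{dist}(h_j,\mathcal V)^2$.*

*Proof.* Martingale increments are orthogonal. Hence $E\operatorname{dist}(W_t,\mathcal V)^2\le\epsilon^2$ and, by (4), $E(R,W_t)^2\le CtN(R)^2$ for deterministic $R$.

Let $(\mu_i,f_i)$ be the positive eigenpairs of the covariance of $W_t$, in decreasing order, and put $W'=\sum_{i\le D}(W_t,f_i)f_i$. By the optimality of principal components, $E\|W_t-W'\|^2\le\epsilon^2$. Simultaneously for all $R$,
$$(R,W')^2\le\sum_i\mu_i(R,f_i)^2\sum_{i\le D}\frac{(W_t,f_i)^2}{\mu_i}\le CtN(R)^2\sum_{i\le D}\frac{(W_t,f_i)^2}{\mu_i}.$$
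The last sum has expectation at most $D$, and the Cauchy–Schwarz inequality completes the proof. ∎

To construct $\mathcal V$ we use an anisotropic form of the noise sensitivity method (see Klivans et al., 2008). Write $\ell_t=\log(t+2)$.

**Lemma 6.** *There is $C_1$ such that, for every integer $J\ge1$, some subspace $\mathcal V_J$ of dimension at most $e^{C_1J}$ satisfies*
$$E\operatorname{dist}(h_t,\mathcal V_J)^2\le CJ^{-a/2}\big\{(1+\ell_t/J)^{1/2}\ell_t^{(a-1)/2}z_t^2+t^{-2}\big\},\qquad1\le t\le T_{\max}.$$

*Proof.* Put $\varpi(x)=\min(x^a,x^{(a-1)/2})$ and $\tau_j=\varpi(j/J)/J$. Let $\mathcal V_J$ be the span of the $H_\nu$ with $\sum_j\nu_j\tau_j\le1$. As $\varpi$ increases, its dimension is at most
$$\sum_\nu e^{J(1-\sum_j\nu_j\tau_j)}=e^J\prod_j(1-e^{-\varpi(j/J)})^{-1}\le\exp\Big\{J-J\int_0^\infty\log(1-e^{-\varpi(x)})\,dx\Big\},$$
and the integral is finite.

Let $\tilde\xi_j=e^{-\tau_j}\xi_j+(1-e^{-2\tau_j})^{1/2}\xi_j'$. For $f\in\mathcal H$,
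$$\tfrac12E\{f(\xi)-f(\tilde\xi)\}^2=\sum_\nu(f,H_\nu)^2(1-e^{-\sum_j\nu_j\tau_j})\ge(1-e^{-1})\operatorname{dist}(f,\mathcal V_J)^2 .$$
For $u=Z/|Z|$, the sum and difference of $\xi(u)$ and $\tilde\xi(u)$ are independent normal variables. The sum has variance at least 2. The difference has variance at most $2U^2/|Z|^2$, where $U^2=\sum_j\tau_j\sigma_jg_j^2$. So any threshold separates $\xi(u)$ from $\tilde\xi(u)$ with probability at most $CU/|Z|$. A union bound over the faces of each leaf, together with (2), gives
$$\operatorname{dist}(h_t,\mathcal V_J)^2\le Cc_t^2J^{-a/2}\Lambda_t,\qquad\Lambda_t=J^{a/2}\max_{\omega_t}U/|Z| .$$

By (1), $\max_j\tau_j\sigma_j\le CJ^{-a-1}$ and $\sum_j\tau_j\sigma_j\le CJ^{-a}$. Also $|Z|^2\ge\sigma_m\sum_{j\le m}g_j^2$ for each $m$. Taking $m=5$ shows that $E|Z|^{-4}\le C$, and hence $E\Lambda_t^2\le C$. Taking $m=\lceil4\ell_t\rceil$, Chernoff bounds give
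$$\Pr\{U^2>C(J+m)J^{-a-1}\}\le e^{-m},\qquad\Pr\{|Z|^2<cm^{1-a}\}\le e^{-m}.$$
Thus $\Lambda_t\le C(1+\ell_t/J)^{1/2}\ell_t^{(a-1)/2}$ outside an event of probability at most $2Pt^{-4}$. Since $c_t\le C$, that event contributes at most $Ct^{-2}$ to $E(c_t^2\Lambda_t)$. ∎

### C.4 Completion of the proof

Let $\eta\in(0,1/4)$, to be chosen below. For large $T\le T_{\max}$, put $T_0=\lfloor T^{1-2\eta}\rfloor$ and $J=\lfloor\eta\log T/C_1\rfloor$. For $t<T$ write
$$R_0-W_t=R_0-W_{t\wedge T_0}-(W_t-W_{t\wedge T_0}).$$
Apply Lemma 4 with $p=a/2$ to the first term, and Lemmas 5 and 6 to the second. By (2) and (5), the third term has mean squared norm at most $C(e_{T_0}-e_T)$. So $R_0-W_t$ is $(CT^{(1-\eta)/2},\epsilon)$-visible, where
$$\epsilon^2=C(e_{T_0}-e_T)+C_\eta\ell_T^{-a/2}(1+A),\qquad A=\sum_{t=1}^{T_{\max}}\ell_t^{(a-1)/2}(e_{t-1}-e_t).$$
Lemma 3 now gives
$$e_T\le C_2(e_{T_0}-e_T)+C_\eta\ell_T^{-a/2}(1+A), \tag{8}$$
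where $C_2$ does not depend on $\eta$.

Let $B=\max_{t\le T_{\max}}\ell_t^{a/2}e_t$. Split the sum $A$ into blocks $2^i\le\ell_t<2^{i+1}$, and note that $\ell_{t-1}\ge\ell_t/2$. By telescoping, block $i$ contributes at most $C2^{i(a-1)/2}\min(1,B2^{-ia/2})$. Hence, for every integer $i_0\ge0$,
$$A\le C2^{i_0(a-1)/2}+CB2^{-i_0/2}.$$
Substituting in (8),
$$\ell_T^{a/2}e_T\le\Big\{\frac{C_2}{1+C_2}\Big(\frac{\ell_T}{\ell_{T_0}}\Big)^{a/2}+C_\eta2^{-i_0/2}\Big\}B+C_\eta2^{i_0(a-1)/2}.$$
As $T\to\infty$, $\ell_T/\ell_{T_0}\to(1-2\eta)^{-1}$. Choose $\eta$ small, then $i_0$ large, then $T_*$ large, so that the expression in braces is at most some $\varrho<1$ for all $T\ge T_*$. None of these choices depends on $n$. For $T<T_*$ we have $\ell_T^{a/2}e_T\le C$. Therefore $B\le\varrho B+C$, which proves the first assertion.

For the second, let $\delta'=O_P(\sqrt{\log n/n})$ be the analogue of $\delta$ for the validation set. The function $\hat F_t^2-2Y\hat F_t$ has population mean $\|R_t\|^2-\|F\|^2$. It is a combination of the functions defining $\delta'$, with absolute coefficients summing to at most $CT_{\max}$. Hence
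$$\|R_{T_{\rm stop}}\|^2\le\|R_{T_{\max}}\|^2+O_P(n^{-1/4}\sqrt{\log n}), \tag{9}$$
and Markov's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3

Take $T=T_{\max}$. By Lemma 4, $R_0$ is $(T^{1/4},C(\log n)^{-p/2})$-visible. By Lemma 3 and (9), it suffices to verify (5) and (6) with $M=T^{1/4}$ and $\epsilon=C(\log n)^{-p/2}$.

(i) Let $N_t^*(R)$ be the supremum of $|(R,1_A)|$ over the leaves available at iteration $t$, and keep $N$ as defined for a single pool. The quantity $\delta$ already covers these leaves. As in Section C.1, $N_t^*(R_{t-1})\le\theta^{-1/2}c_t+\zeta$. Since $N_{\omega_t}\le N_t^*$, the inequalities (5) still hold.

Every earlier leaf remains available, so for $j\le t$,
$$|E(R_t,h_j)|\le CE\{c_jN_{t+1}^*(R_t)\}\le Cz_jz_{t+1}.$$
Inserting this in $\|R_t\|^2=(R_t,R_0)-\gamma\sum_{j\le t}(R_t,h_j)$ gives (6).

(ii) Here $E\|W_t\|^2\le C\gamma^2\sum_jEc_j^2\le C\gamma$. So $W_t$ is $(0,C(\log n)^{-p/2})$-visible, and (6) follows as in Section C.1. ∎
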